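\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Computational Price of Heavy-Tailed Errors\\ in Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $s$-sparse regression from $n$ observations when the design is bounded and satisfies the restricted eigenvalue condition, and the errors are i.i.d.\ and symmetric. Guarantees for penalized tangent likelihood and Huber estimation on such designs ask for about $s^2$ observations. We show that this requirement marks a computational threshold. Let the errors follow Student's $t$ with $a<2$ degrees of freedom, let $s=n^\alpha$ with $1/2<\alpha<1$, and let the dimension be polynomial in $n$ and at least $n^3$. We first construct estimators whose squared error is, up to logarithms, $(s/n)\max\{1,s^2/(nD)\}^{2/a-1}$ in time $\exp\{\tilde O(D)\}$. They run in polynomial time when $D=1$. We then give two lower bounds, both for a small constant restricted eigenvalue. Under the bipartite planted clique conjecture, every polynomial-time estimator misses the attainable rate $s/n$ by a power of $n$. If the coefficients also have $\ell_1$ norm at most $B=n^b\le s/\sqrt n$ with $b>0$, the same conjecture gives the best polynomial-time squared error as $B^{2-a/2}n^{-1/2+o(1)}$. Finally, a lower bound for low-degree polynomial tests matches the whole trade-off between time and accuracy.
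\end{abstract}

\section{Introduction}

Sparse regression is often applied to data whose responses contain outliers, and many robust estimators have been designed for this purpose. They aim to keep both the accuracy and the speed that the Lasso has under normal errors. In this article we ask when both can be kept.

Consider the linear model
\begin{equation}\label{eq.model}
y_i=x_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\beta_0\in\R^d$ has at most $s$ nonzero entries. Suppose that the design is bounded and satisfies the restricted eigenvalue (RE) condition. With normal errors, the Lasso has squared error of order $s\ln(d)/n$ (Bickel et al., 2009). Qin et al.\ (2017, Theorem 6) obtained this rate for penalized maximum tangent likelihood estimation (MTE) under the same design assumptions, with no moment condition on the errors. However, their result concerns solutions near $\beta_0$ and needs $n\gtrsim s^2\ln d$. The same sample size appears in the fixed-design theory of adaptive Huber regression (Sun et al., 2020, Remark 6).

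One might expect a better loss function or a better proof to remove the square. We show that, under the bipartite planted clique conjecture, no polynomial-time method can remove it. This is so even when the errors are i.i.d.\ Cauchy, independent of the design, and known to be Cauchy.

We also describe what can be achieved when $n<s^2$. For Student's $t$ errors with $a<2$ degrees of freedom, $d$ polynomial in $n$, and $n\gtrsim s\ln^4n$, we construct estimators with
\begin{equation}\label{eq.rate}
\|\hat\beta-\beta_0\|_2^2=\tilde O\bigg(\frac sn\,\max\Big\{1,\frac{s^2}{nD}\Big\}^{2/a-1}\bigg)
\quad\text{in time }\exp\{\tilde O(D)\},
\end{equation}
where $\tilde O$ hides powers of $\ln n$. The time is polynomial when $D=1$. For Cauchy errors this gives the polynomial-time $\ell_2$ error $s^{3/2}/n$, while the usual $\sqrt{s/n}$ is reached in time $\exp\{\tilde O(s^2/n)\}$.

Robust sparse regression has a large literature. Belloni and Chernozhukov (2011) analyzed the quantile Lasso through a restricted nonlinearity coefficient. Wang (2013) studied the least absolute deviation Lasso under an $\ell_1$ version of RE. d'Orsi et al.\ (2021) treated the Huber Lasso for well-spread designs. Each of these conditions limits how strongly $X\Delta$ can concentrate on a few rows, and RE does not imply them with constant parameters. Chen and d'Orsi (2022) asked whether the need for well-spreadness is statistical or computational. They proved a statistical lower bound, and gave evidence that well-spreadness is hard to certify.

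Known computational barriers in regression have other sources. Zhang et al.\ (2014), Kelner et al.\ (2024) and Buhai et al.\ (2024) considered ill-conditioned designs. Brennan and Bresler (2020) obtained an $s^2$ barrier when the covariates are also corrupted. Diakonikolas et al.\ (2026) allowed the contamination to depend on the covariates. Compton and Schramm (2026) studied computational thresholds for adaptive and heteroskedastic regression without sparsity. In classification, Diakonikolas et al.\ (2023) showed that random label noise creates a gap for statistical query algorithms.

This article makes three contributions. First, Theorem \ref{thm.upper} gives a trade-off between time and accuracy for every symmetric error law, with \eqref{eq.rate} as a special case. Second, Theorem \ref{thm.pc} determines, under the planted clique conjecture and for Student's $t$ errors, the exact polynomial-time exponent for sparse coefficients of small $\ell_1$ norm. It implies a polynomial gap whenever $s=n^\alpha$ with $1/2<\alpha<1$. Third, Theorem \ref{thm.ld} gives a low-degree lower bound that matches \eqref{eq.rate} up to logarithms. The lower bounds concern the worst design that is bounded and has a small constant RE. To our knowledge, no computational gap was known for such designs with a fixed i.i.d.\ error law.

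Section \ref{sec.est} introduces the estimator and bounds its error. Section \ref{sec.low} presents the two lower bounds, Section \ref{sec.ex} applies them to familiar error laws, and Section \ref{sec.con} concludes. All proofs are in the supplementary materials that follow.

\section{Multiscale Huber Estimation}\label{sec.est}

\subsection{Motivations and Assumptions}

Throughout, $d\ge n\ge3$, the design $X=(x_1,\dots,x_n)^T$ is fixed, and the errors in \eqref{eq.model} are i.i.d.\ and symmetric about zero. The letters $c,C$ denote positive constants. Let $\mathbb C(S)=\{\Delta:\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\}$. We make the following assumptions.
\begin{enumerate}[label=A\arabic*]
\item $|x_{ij}|\le1$ for all $i$ and $j$.
\item $\|X\Delta\|_2^2/n\ge\kappa\|\Delta\|_2^2$ whenever $\Delta\in\mathbb C(S)$ and $|S|\le s$.
\end{enumerate}
The upper bounds use A2 only at the support of $\beta_0$, as in Qin et al.\ (2017). The designs in the lower bounds satisfy it in full.

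Let $\ell_\tau$ be the Huber loss, equal to $u^2/2$ for $|u|\le\tau$ and to $\tau|u|-\tau^2/2$ otherwise. We describe the errors by two numbers $\tau$ and $q$ such that
\begin{equation}\label{eq.tau}
P(|\epsilon|>\tau/2)\le1/4,\qquad \E\min\{\epsilon^2/\tau^2,1\}\le q.
\end{equation}

To see where $s^2$ comes from, let $X$ be the $n\times n$ Walsh--Hadamard matrix and let $\Delta$ be the indicator of a subgroup of size $s$. Then $X\Delta$ equals $s$ on $n/s$ rows and vanishes elsewhere. Moving by $\Delta$ changes the total Huber loss by at most $\tau n$. On the other hand, a Lasso penalty that dominates the noise charges about $s\tau\sqrt{qn\ln d}$ for this move. The loss can outweigh the penalty only if $q\lesssim n/(s^2\ln d)$.

There are two remedies. We can increase $\tau$ until $q$ is this small, which gives up robustness. We can also fit the small sets of rows separately, which takes time. Our estimator combines the two.

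\subsection{Tuning Parameters and Algorithm}

For $j\ge1$, let $\mathcal T_j$ consist of the sets $\{i:|x_i^Tv|>\frac34 2^{-j}\}$, where $v$ is an average of $\lceil32\cdot4^j\ln(4n)\rceil$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$. Thus $\ln|\mathcal T_j|\le C4^j\ln n\ln d$. These sets approximate the level sets of every $X\Delta$. The argument is Maurey's sampling method, as used by Rudelson and Vershynin (2008).

\begin{lemma}\label{lem.level}
Assume A1, and let $\|\Delta\|_1\le R_1$, $u=X\Delta$ and $t_j=2^{-j}R_1$. For every $j\ge1$, some $T_j\in\mathcal T_j$ satisfies
$\{i:|u_i|>t_j\}\subseteq T_j\subseteq\{i:|u_i|>t_j/2\}$.
\end{lemma}

Write $\mathcal L_T(\beta)=\sum_{i\in T}\ell_\tau(y_i-x_i^T\beta)$, and write $\mathcal L$ for the sum over all rows. Let $\K$ be a compact convex set whose diameter is at most $R_1$ in $\|\cdot\|_1$ and at most $R_2$ in $\|X\cdot\|_2$. For an integer $J\ge0$, define $\K_J$ as the set of $\beta\in\K$ such that
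\begin{align}
\mathcal L(\beta)&\le\min_\K\mathcal L+C_1\tau R_1\sqrt{qn\ln d},\label{eq.c1}\\
\mathcal L_T(\beta)&\le\min_\K\mathcal L_T+C_1\tau\big(R_1\sqrt{|T|\ln d}+2^jR_2\sqrt{\ln n\ln d}\big)\label{eq.c2}
\end{align}
for all $T\in\mathcal T_j$ and $1\le j\le J$. The set $\K_J$ is convex. When $J=0$, only \eqref{eq.c1} is imposed.

Let $\omega=4\sqrt{s/(\kappa n)}$. Starting from $\hat\beta=0$ and $R=10(\|y\|_2+\tau\sqrt n)$, we repeat two steps until $R\le C_2\tau\sqrt{qs\ln(d)/\kappa}$. Here $C_1$ and $C_2$ are large absolute constants.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Set $\K=\{\beta:\|\beta-\hat\beta\|_1\le\omega R,\ \|X(\beta-\hat\beta)\|_2\le R\}$, with $R_1=2\omega R$ and $R_2=2R$.
\item Replace $\hat\beta$ by a point of least $\ell_1$ norm in $\K_J$, and replace $R$ by $R/2$. Stop if $\K_J$ is empty.
\end{enumerate}

\subsection{Error Bounds under High-Dimensional Regression}

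We use the customary real-number model of computation. Sampling from an explicit univariate density has unit cost, and the convex programs above take time polynomial in their size. The next lemma describes one round of the algorithm.

\begin{lemma}\label{lem.step}
Assume A1, \eqref{eq.tau} and $nq\ge\ln d$. With probability at least $1-1/d$, the following holds for all $J$ and all sets $\K\ni\beta_0$ as above. We have $\beta_0\in\K_J$, and every $\beta\in\K_J$ satisfies
\[
\|X(\beta-\beta_0)\|_2^2\le C\Big\{(\tau R_1+2^{-J}R_1^2)\sqrt{qn\ln d}+JR_1R_2\sqrt{\ln n\ln d}+R_1^2\ln^2n\ln d\Big\}.
\]
\end{lemma}

Each additional level halves the term $2^{-J}R_1^2\sqrt{qn\ln d}$, which is the source of the $s^2$ requirement. Iterating the lemma gives the trade-off.

\begin{theorem}[Time and accuracy]\label{thm.upper}
There are absolute constants $c_0,C_0,C$ with the following property. Assume A1, A2 and $n\ge C_0\kappa^{-1}s\ln^3n\ln d$. Let $D=4^J\le n$, let
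\[
q=\min\Big\{1,\frac{c_0\kappa^2nD}{s^2\ln d}\Big\},
\]
and let $\tau$ satisfy \eqref{eq.tau}. Then, with probability at least $1-1/d$,
\[
\kappa\|\hat\beta-\beta_0\|_2^2\le\frac1n\|X(\hat\beta-\beta_0)\|_2^2\le Cq\tau^2\,\frac{s\ln d}{\kappa n}.
\]
The algorithm has $O\{\ln(n+\|y\|_2/\tau)\}$ rounds. Each takes time $d^{O(D\ln n)}$, and time $d^{O(1)}$ if $D=1$.
\end{theorem}

The quantity $q\tau^2$ acts as the error variance. If $\E\epsilon^2=\sigma^2<\infty$, then $\tau=4\sigma/\sqrt q$ is allowed, and the normal-error rate is reached in polynomial time. If the variance is infinite, $q\tau^2$ grows without bound as $q$ decreases. At $q=1$ the normal-error rate holds for every symmetric law. This case serves as our statistical benchmark.

\section{Computational Lower Bounds}\label{sec.low}

In this section $n\to\infty$, $s=\lfloor n^\alpha\rfloor$ with $1/2<\alpha<1$, and $n^3\le d\le n^{O(1)}$. We fix $\kappa\in(0,\kappa_*]$, where $\kappa_*$ is a small absolute constant. Let $\M$ be the class of pairs $(X,\beta_0)$ satisfying A1, A2 and $\|\beta_0\|_0\le s$. Let $\M(B)$ be the subclass with $\|\beta_0\|_1\le B$.

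An estimator \emph{attains squared error} $r^2$ on a class if, for all large $n$ and every member of the class, $\|\hat\beta-\beta_0\|_2^2\le r^2$ with probability at least $2/3$. The estimator may be randomized, and it may know the error law and all parameters of the class.

\subsection{Polynomial-Time Rates under the Planted Clique Conjecture}

We use the bipartite planted clique conjecture; see Brennan and Bresler (2020).

\begin{conjecture}\label{conj}
Let $N_1,N_2\to\infty$ be polynomially related, and let $k_i\le N_i^{1/2-\gamma}$ for $i=1,2$ and a fixed $\gamma>0$. Consider testing an $N_1\times N_2$ matrix of independent fair bits against such a matrix in which a uniformly chosen $k_1\times k_2$ submatrix has been set to one. No randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large sizes.
\end{conjecture}

\begin{theorem}[Exact polynomial-time exponent]\label{thm.pc}
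Let the errors follow Student's $t$ with $a\in(0,2)$ degrees of freedom, and let $B=n^b$ with $0<b\le\alpha-1/2$. On the class $\M(B)$:
\begin{enumerate}[label=(\alph*)]
\item a polynomial-time estimator attains squared error $B^{2-a/2}n^{-1/2+o(1)}$;
\item under Conjecture \ref{conj}, no polynomial-time estimator attains squared error $B^{2-a/2}n^{-1/2-\gamma}$ for any fixed $\gamma>0$;
\item an estimator with unrestricted running time attains squared error $Bn^{-1/2+o(1)}$.
\end{enumerate}
All three statements also hold for the prediction error $\|X(\hat\beta-\beta_0)\|_2^2/n$.
\end{theorem}

Take $b=\alpha-1/2$. Under the conjecture, the best polynomial-time squared error on $\M$ is then at least
\begin{equation}\label{eq.gap}
\frac sn\Big(\frac{s^2}n\Big)^{(2-a)/4}n^{-o(1)},
\end{equation}
whereas Theorem \ref{thm.upper} attains $\tilde O(s/n)$ with more time. For $s\le\sqrt n$, Theorem \ref{thm.upper} attains $\tilde O(s/n)$ in polynomial time. Therefore the gap opens exactly at $\alpha=1/2$. The bound \eqref{eq.gap} applies to every polynomial-time implementation of penalized MTE, whatever its penalty, tuning rule or initial value.

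The reduction hides the rows of the clique among the observations that have large errors. This makes prediction hard. To make coefficient estimation hard, we shear the design by a second block of rows from the same graph. The shear places the clique in the coefficient vector while preserving RE.

\subsection{A Matching Bound for Low-Degree Polynomials}

Polynomial tests of degree $D$ are a standard proxy for algorithms with running time $\exp\{\tilde O(D)\}$ (Kunisky et al., 2019; Ding et al., 2024). A bound against them is evidence of hardness. It is not a proof for all algorithms, and the proxy has known exceptions (Zadik et al., 2022; Buhai et al., 2025).

The next theorem covers all normal scale mixtures $\epsilon=\varsigma N$, where $N$ is standard normal and $\varsigma>0$ is independent of $N$. The law of $\varsigma$, and the numbers $h$ and $D$ below, may depend on $n$.

\begin{theorem}[Low-degree lower bound]\label{thm.ld}
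Let $h>0$, let $p=P(h\le\varsigma\le2h)$, and let $D$ be an integer with $1\le D\le ps^2/(64n\ln^4n)$. For large $n$ there are laws $\mathbb P$ and $\mathbb Q$ of $2n$ pairs $(x_i,y_i)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is a polynomial of degree at most $D$ in the covariates, with coefficients that are square-integrable functions of the responses, then
\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le Cn^{-1/4}\sqrt{\mathrm{Var}_{\mathbb Q}f}.
\]
\item Any estimator that attains squared error $ph^2s/(400n\ln^2n)$ on $\M$ yields a test that accepts with probability at least $2/3-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$. The test uses one call to the estimator and polynomial additional time.
\end{enumerate}
\end{theorem}

The pair $(p,h)$ here corresponds to the pair $(q,\tau)$ in Theorem \ref{thm.upper}. In both theorems, errors that occur with probability above roughly $nD/s^2$ contribute their full variance.

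\section{Examples}\label{sec.ex}

We work in the setting of Section \ref{sec.low} and consider two families of errors that appear in the simulations of Qin et al.\ (2017).

First, let the errors be Student's $t$ with $a<2$. Then \eqref{eq.tau} holds with $\tau=C_aq^{-1/a}$, and Theorem \ref{thm.upper} gives \eqref{eq.rate}. Moreover, $\varsigma^2=a/\chi^2_a$, so $p\asymp h^{-a}$ for $h\ge1$. When $D\le cs^2/(n\ln^4n)$, we can choose $h$ with $p\asymp nD\ln^4(n)/s^2$. Theorem \ref{thm.ld} then matches \eqref{eq.rate} up to logarithms. Table \ref{tab} gives the consequences for $a=1$.

\begin{table}[h]
\centering
\caption{Estimation on $\M$ with Cauchy errors and $s=n^\alpha$, $1/2<\alpha<1$. Factors $n^{o(1)}$ are omitted.}\label{tab}
\begin{tabular}{lcc}
\hline\hline
 & Squared error & Exponent is negative for\\
\hline
Upper bound, time $\exp\{\tilde O(s^2/n)\}$ & $s/n$ & $\alpha<1$\\
Upper bound, polynomial time & $s^3/n^2$ & $\alpha<2/3$\\
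Lower bound, polylogarithmic degree & $s^3/n^2$ & $\alpha<2/3$\\
Lower bound, Conjecture \ref{conj} & $s^{3/2}/n^{5/4}$ & $\alpha<5/6$\\
\hline
\end{tabular}
\end{table}

Second, let $\epsilon\sim0.8N(0,1)+0.2N(0,h^2)$ with $h\ge1$. With $q=1$ and $\tau=4$, Theorem \ref{thm.upper} gives squared error $\tilde O(s/n)$ for every $h$, using $D=\tilde O(s^2/n)$. For degrees slightly below $s^2/n$, Theorem \ref{thm.ld} places the barrier at $h^2s/n$, up to logarithms. This is the error bound of the ordinary Lasso. In this sense, a robust loss gains only logarithmic factors on the worst design until the degree reaches about $s^2/n$.

\section{Conclusion}\label{sec.con}

We have given a trade-off between running time and accuracy for sparse regression with symmetric errors, assuming only a bounded design and RE. For Student's $t$ errors with fewer than two degrees of freedom, the bipartite planted clique conjecture implies that $n\approx s^2$ is the threshold for reaching the normal-error rate in polynomial time. It also fixes the polynomial-time exponent on $\M(B)$ for $B=n^b\le s/\sqrt n$.

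On the full class $\M$, the bound \eqref{eq.gap} is smaller than \eqref{eq.rate} at $D=1$, and our matching lower bound is for low-degree tests only. Obtaining it from planted clique remains open. Our estimator also takes $s$, $\kappa$ and $\tau$ as inputs, and we have not studied their data-driven choice.

\appendix
\section*{Supplementary Materials}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma \ref{lem.level}]
The vector $\Delta/R_1$ is the mean of a law on $\{0,\pm e_1,\dots,\pm e_d\}$. Let $v$ be the average of $\lceil32\cdot4^j\ln(4n)\rceil$ independent draws from this law. By A1 and Hoeffding's inequality, $|x_i^Tv-u_i/R_1|>2^{-j}/4$ has probability at most $1/(2n)$ for each $i$. Hence some $v$ has error at most $2^{-j}/4$ on all rows. The set defined by this $v$ satisfies both inclusions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.step}]
Let $\xi_i=\ell_\tau'(\epsilon_i)$ and $I=\{i:|\epsilon_i|\le\tau/2\}$. The $\xi_i$ are independent and centered, with $|\xi_i|\le\tau$ and $\E\xi_i^2\le q\tau^2$. Let $V_j=C4^j\ln n\ln d$, with $C$ so large that $|\mathcal T_j|e^{-V_j}\le2^{-j}/(6d)$.

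\emph{The good event.} We claim that, with probability at least $1-1/d$, for all $j\ge1$, $T\in\mathcal T_j$ and $\Delta\in\R^d$,
\begin{align}
\|X^T\xi\|_\infty&\le C_1\tau\sqrt{qn\ln d},\label{eq.e1}\\
\Big|\sum_{i\in T}\xi_ix_i^T\Delta\Big|&\le C_1\tau\big(\|\Delta\|_1\sqrt{|T|\ln d}+2^j\|X\Delta\|_2\sqrt{\ln n\ln d}\big),\label{eq.e2}\\
|T|&\le2|T\cap I|+2V_j.\label{eq.e3}
\end{align}
Since $nq\ge\ln d$, Bernstein's inequality gives \eqref{eq.e1} with failure probability at most $1/(2d)$.

For \eqref{eq.e2}, let $A$ be the convex set of $v\in\R^n$ with $\|\sum_{i\in T}v_ix_i\|_\infty\le\tau\sqrt{2|T|\ln(4d)}$. Hoeffding's inequality gives $P(\xi\in A)\ge1/2$. For independent coordinates in $[-\tau,\tau]$ and convex $A$, the inequality of Talagrand (1995) states that
\[
P(\xi\in A)\,P\{\mathrm{dist}(\xi,A)>2\tau t\}\le e^{-t^2/4}.
\]
Thus, except with probability $2e^{-V_j}$, we have $\xi=\xi'+\xi''$ with $\xi'\in A$ and $\|\xi''\|_2\le4\tau\sqrt{V_j}$. This gives \eqref{eq.e2} for all $\Delta$.

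Finally, $\E e^{|T\setminus I|}\le e^{(e-1)|T|/4}\le e^{|T|/2}$, so \eqref{eq.e3} fails with probability at most $e^{-V_j}$. A union bound proves the claim. The rest of the proof is deterministic.

\emph{Reduction to the rows in $I$.} Let $\|\Delta\|_1\le R_1$, and take $u$, $t_j$ and $T_j$ from Lemma \ref{lem.level}. Put $J_*=\lceil\log_4n\rceil$. Rows with $|u_i|\le t_{J_*}$ contribute at most $R_1^2$ to $\|u\|_2^2$. Every other row has $t_j<|u_i|\le2t_j$ for some $1\le j\le J_*$, and then lies in $T_j$. Also, $\sum_jt_j^2\one\{|u_i|>t_j/2\}\le6u_i^2$. By \eqref{eq.e3},
\begin{equation}\label{eq.inl}
\|u\|_2^2\le R_1^2+4\sum_{j\le J_*}t_j^2|T_j|\le48\|u_I\|_2^2+CR_1^2\ln^2n\ln d.
\end{equation}

\emph{Use of the constraints.} For $\beta\in\K$, let $u=X(\beta-\beta_0)$ and
\[
W_i=\ell_\tau(\epsilon_i-u_i)-\ell_\tau(\epsilon_i)+\xi_iu_i\ge0.
\]
For $i\in I$, the loss has second derivative one within distance $\tau/2$ of $\epsilon_i$. Hence $W_i\ge\frac14|u_i|\min\{|u_i|,\tau\}$ on $I$. Moreover,
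\[
\mathcal L_T(\beta)-\mathcal L_T(\beta_0)=\sum_{i\in T}W_i-\sum_{i\in T}\xi_iu_i.
\]
By \eqref{eq.e1} and \eqref{eq.e2}, the last sum is bounded in absolute value by the corresponding tolerance in \eqref{eq.c1} or \eqref{eq.c2}. It follows that $\beta_0\in\K_J$. It also follows that, for $\beta\in\K_J$, the sum $\sum_{i\in T}W_i$ is at most twice that tolerance.

Fix $\beta\in\K_J$. From \eqref{eq.c1}, the rows of $I$ with $|u_i|\le\max\{2\tau,2^{-J}R_1\}$ contribute at most
\[
\max\{2,2^{-J}R_1/\tau\}\cdot8C_1\tau R_1\sqrt{qn\ln d}
\]
to $\|u_I\|_2^2$. Each remaining row of $I$ has $t_j<|u_i|\le2t_j$ for some $1\le j\le J$ with $t_j>\tau$. For such $j$, we have $W_i\ge\tau t_j/16$ on $T_j\cap I$, and $|T_j|\le4R_2^2/t_j^2$. Therefore \eqref{eq.c2} gives
\[
t_j^2|T_j\cap I|\le32C_1t_j\big(R_1\sqrt{|T_j|\ln d}+2^jR_2\sqrt{\ln n\ln d}\big)\le CR_1R_2\sqrt{\ln n\ln d}.
\]
The remaining rows thus contribute at most $CJR_1R_2\sqrt{\ln n\ln d}$. Substituting in \eqref{eq.inl} completes the proof.
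\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
We choose $c_0$ small and then $C_0$ large. Since $\kappa\le1$, the sample size condition gives $nq\ge\ln d$. We work on the good event above.

If $\|\beta\|_1\le\|\beta_0\|_1$, then $\Delta=\beta-\beta_0$ belongs to $\mathbb C(S)$, where $S$ is the support of $\beta_0$. In that case
\begin{equation}\label{eq.cone}
\|\Delta\|_1\le4\sqrt s\|\Delta\|_2\le\omega\|X\Delta\|_2.
\end{equation}
We show by induction that $\|\hat\beta\|_1\le\|\beta_0\|_1$ and $\|X(\hat\beta-\beta_0)\|_2\le R$.

For the initial value, apply \eqref{eq.inl} with $u=X\beta_0$ and $R_1=\|\beta_0\|_1$. By \eqref{eq.cone}, its last term is at most $\|u\|_2^2/2$. Hence $\|u\|_2\le10\|u_I\|_2\le10(\|y\|_2+\tau\sqrt n)$.

If the two bounds hold before a round, then $\beta_0\in\K$ by \eqref{eq.cone}. Thus $\beta_0\in\K_J$, and the new $\hat\beta$ has $\ell_1$ norm at most $\|\beta_0\|_1$. Lemma \ref{lem.step} gives
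\[
\|X(\hat\beta-\beta_0)\|_2^2\le CR\tau\sqrt{qs\ln(d)/\kappa}+C\big(c_0^{1/2}+C_0^{-1/2}+C_0^{-1}\big)R^2.
\]
The second term is at most $R^2/8$. So is the first, as long as $R>C_2\tau\sqrt{qs\ln(d)/\kappa}$ and $C_2\ge8C$. This completes the induction. The stopping rule and A2 give the error bounds.

The stopping radius is at least $\tau/\sqrt n$, which bounds the number of rounds. Each round solves $2+\sum_{j\le J}|\mathcal T_j|$ convex programs, of size polynomial in $d$ and in this number.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.pc}(a) and (c)]
For (a), apply Lemma \ref{lem.step} with $\K=\{\|\beta\|_1\le B\}$, $J=0$, $\tau=B$ and $q=C_aB^{-a}$. Its conditions hold for large $n$, because $ab<1$. Every point of $\K_0$ satisfies
\[
\|X(\beta-\beta_0)\|_2^2\le CB^{2-a/2}\sqrt{n\ln d}+CB^2\ln^2n\ln d,
\]
and the first term dominates.

For (c), take $q=1$, a constant $\tau$, and $J=\lceil\log_4n\rceil$. Start from $\hat\beta=0$ and $R=B\sqrt n$. Use $\K=\{\|\beta\|_1\le B,\ \|X(\beta-\hat\beta)\|_2\le R\}$ and $R_1=2B$ in Step 1. Since $B\le\sqrt n$, the bound in Lemma \ref{lem.step} is at most $C(B\sqrt n+BR)\ln^3n$. We can therefore halve $R$ until $R^2\le CB\sqrt n\ln^6n$.

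In both cases we choose a point of least $\ell_1$ norm, so A2 turns the prediction bound into an $\ell_2$ bound.
\end{proof}

\section{Two Lemmas for the Lower Bounds}

Below, ``with high probability'' means with probability $1-o(1)$, and $L=\lceil\ln^2n\rceil$. The first lemma converts sub-Gaussian designs into designs that satisfy A1 and A2.

\begin{lemma}\label{lem.flat}
In the setting of Section \ref{sec.low}, let $X$ have $n$ i.i.d.\ rows in $\R^{d_0}$, where $Ld_0\le d$. Suppose that, for a constant $c\in(0,1]$ and all $j$, $t>0$ and $\Delta$,
\[
P(|x_{ij}|>t)\le2e^{-ct^2},\qquad \E(x_i^T\Delta)^2\ge c\|\Delta\|_2^2-(L/n)\|\Delta\|_1^2.
\]
There are a randomized polynomial-time map $X\mapsto X'\in\R^{n\times d}$ and an explicit linear map $\beta\mapsto\beta'$ with
\[
\|\beta'\|_0=L\|\beta\|_0,\qquad\|\beta'\|_1=3\sqrt L\|\beta\|_1,\qquad\|\beta'\|_2=3\|\beta\|_2,
\]
such that, with high probability, $X'$ satisfies A1 and A2 with $\kappa=c/40$, and $X'\beta'=X\beta$ for all $\beta$.
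\end{lemma}

By projection, an estimate of $\beta'$ yields an estimate of $\beta$ with at most one third of its $\ell_2$ error.

\begin{proof}
For a row $x$, let $\tilde x=x\one\{\|x\|_\infty\le\sqrt L\}$. The tail bound shows that, with high probability, no row is changed. It also gives $\E\|x-\tilde x\|_2^2=o(1)$. Draw independent signs $\eta_{jl}$ for $l\le L$, let $\bar\eta_j$ be their average over $l$, and set
\[
x'_{jl}=\tfrac13\big(\tilde x_j/\sqrt L+\eta_{jl}-\bar\eta_j\big),\qquad\beta'_{jl}=3\beta_j/\sqrt L.
\]
Fill the remaining columns with independent signs, and give them zero coefficients. Then A1 holds and $x'^T\beta'=\tilde x^T\beta$.

For $\Delta\in\R^d$, put $\bar\Delta_j=\sum_l\Delta_{jl}/\sqrt L$. Then $\|\bar\Delta\|_2\le\|\Delta\|_2$ and $\|\bar\Delta\|_1\le\|\Delta\|_1$, so
\[
9\E(x'^T\Delta)^2\ge\E(\tilde x^T\bar\Delta)^2+\|\Delta\|_2^2-\|\bar\Delta\|_2^2\ge\tfrac c2\|\Delta\|_2^2-(L/n)\|\Delta\|_1^2.
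\]
We now use Theorem 1 of Srebro et al.\ (2010) for the squared loss on the unit $\ell_1$ ball. For i.i.d.\ rows in $[-1,1]^d$, it gives, with probability at least $1-1/d$,
\[
\E(x'^T\Delta)^2\le\frac2n\|X'\Delta\|_2^2+C\frac{\ln^3n\ln d}n\|\Delta\|_1^2\quad\text{for all }\Delta.
\]
On the cones in A2 we have $\|\Delta\|_1^2\le16s\|\Delta\|_2^2$. Since $s\le n^\alpha$ with $\alpha<1$, A2 follows.
\end{proof}

The second lemma attaches side information to items without knowing their labels.

\begin{lemma}\label{lem.pad}
Suppose that a supply of items carries hidden i.i.d.\ $\mathrm{Bernoulli}(\pi)$ labels. Let $P_1\ll P_0$ be two laws, let $\Lambda\ge1$, and put $\delta=\pi/(2\Lambda)$. Without seeing the labels, we can fill $N$ positions with distinct items or with blanks of label $0$, and attach a variable $Y_i$ to each position, so that:
\begin{enumerate}[label=(\roman*)]
\item the labels $\chi_i$ and the variables $Y_i$ are within total variation $NP_1(dP_1/dP_0>\Lambda)$ of i.i.d.\ pairs with $\chi_i\sim\mathrm{Bernoulli}(\delta)$ and $Y_i\mid\chi_i\sim P_{\chi_i}$;
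\item the number of items used is binomial, with mean at most $N/(2\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar P=(1-\delta)P_0+\delta P_1$ and $w=\delta\,dP_1/d\bar P$. Draw $Y_i\sim\bar P$. Use the next item with probability $\min\{1,w(Y_i)/\pi\}$, and otherwise use a blank. Then $P(\chi_i=1\mid Y_i)=\min\{\pi,w(Y_i)\}$, whereas the target value is $w(Y_i)$. The total variation for one position is at most $\E[w\one\{w>\pi\}]=\delta P_1(w>\pi)$. Since $w\le2\delta\,dP_1/dP_0$, this proves (i). Part (ii) follows from $\E w=\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm.pc}(b)}

Suppose that a polynomial-time estimator attains $B^{2-a/2}n^{-1/2-2\gamma}$ in either loss. We may assume that $0<\gamma<\min\{(1-ab)/2,1-\alpha\}$. Set $\nu=1/\ln n$, $s_0=B\sqrt n/\ln^3n$, and
\[
N_1=\lceil2n/B^a\rceil,\quad\pi_1=n^{-\gamma}N_1^{-1/2},\qquad
N_2=\lceil n^{5/2}\rceil,\quad\pi_2=2n^\gamma s_0/N_2.
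\]
Take an instance of the problem in Conjecture \ref{conj} with $k_i=\lceil\pi_iN_i\ln n\rceil$. These sizes are admissible, because $k_1\le2n^{-\gamma}\sqrt{N_1}\ln n$ and $k_2\le n$. Also put
\[
\delta=\pi_1/(2B^a)\asymp B^{-a/2}n^{-1/2-\gamma},\qquad m=n\delta,
\]
so that $n^c\le m\le\sqrt n$. In Steps 1--5 we describe the law under the planted alternative, up to total variation $o(1)$.

\medskip\noindent\emph{Step 1: independent labels and normal entries.}
Keep each row with probability $\pi_1N_1/k_1\le1/\ln n$, and otherwise replace it with fresh fair bits. Do the same for the columns, with probability $\pi_2N_2/k_2$. The laws $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ are within total variation $p$ (Barbour and Hall, 1984). Hence the numbers of surviving planted rows and columns are close in law to $\mathrm{Bin}(N_i,\pi_i)$. Given these numbers, the two sets are uniform. We may thus regard the rows and columns as having independent $\mathrm{Bernoulli}(\pi_1)$ and $\mathrm{Bernoulli}(\pi_2)$ labels.

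Next we use the device of Ma and Wu (2015). Let $\varphi$ be the standard normal density. Replace each one by a draw from $N(\nu,1)$, and each zero by a draw from the density proportional to $\{2\varphi(t)-\varphi(t-\nu)\}_+$. A fair bit becomes standard normal, up to total variation
\[
\int\{\varphi(t-\nu)-2\varphi(t)\}_+\,dt\le e^{-c\ln^2n}.
\]
Given the labels, the entries are now independent with unit variance. Their mean is $\nu$ if both labels are one, and zero otherwise.

\medskip\noindent\emph{Step 2: side information for the columns.}
Draw $g\sim N(0,I_{2n})$. Given $g$, apply Lemma \ref{lem.pad} to the columns, with $N=N_2$, $\Lambda=n^\gamma$, $P_0=N(0,I_{2n})$ and $P_1=N(\sqrt{2/n}\,g,I_{2n})$. With high probability the mean of $P_1$ has norm at most $3$, and then $P_1(dP_1/dP_0>n^\gamma)\le e^{-c\ln^2n}$.

Let $S$ be the set of positions with label one. It is independent of $g$, and $s_1=|S|\in[s_0/2,2s_0]$ with high probability. The attached vectors form a matrix
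\[
Y=G'+\sqrt{2/n}\,g\one_S^T,
\]
where $G'$ has i.i.d.\ standard normal entries. We run the remaining steps for every integer guess of $s_1$ in this interval, and analyze the run with the correct guess. Define
\[
\mu=\frac\nu{\sqrt2},\qquad\vartheta=\frac{\nu\sqrt n}{n+s_1},\qquad\sigma_0^2=\frac{\nu^2n}{n+s_1},\qquad h=\mu\vartheta s_1\asymp\frac B{\ln^5n}.
\]

\medskip\noindent\emph{Step 3: side information for the rows.}
Let $\varsigma^2=a/\chi_a^2$. Let $F_1$ be the centered normal scale mixture with random variance $\max\{\varsigma^2,20\nu^2\}-10\sigma_0^2$. Then $F_1*N(0,10\sigma_0^2)$ is within total variation $P(\varsigma^2<20\nu^2)\le e^{-c\ln^2n}$ of Student's $t$.

The density $f_1$ of $F_1$ is symmetric and unimodal. It satisfies $f_1(t)\asymp|t|^{-1-a}$ for $|t|\ge1$, uniformly in large $n$. For the lower bound, restrict the mixture to $|t|\le\varsigma\le2|t|$. For the upper bound, use $f_1(t)\le(2/|t|)F_1([|t|/2,\infty))$.

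Let $P_0=F_1$. Let $P_1$ be the law of $h\zeta+e$, where $\zeta\sim\mathrm{Unif}[1/2,1]$ and $e\sim F_1$ are independent. The density of $P_1$ is at most $2/h$ everywhere, and at most $f_1(t/2)$ for $|t|>2h$. Therefore $dP_1/dP_0\le Ch^a\le B^a$.

Apply Lemma \ref{lem.pad} to the rows, with $N=2n$ and $\Lambda=B^a$. With high probability the $N_1$ available rows suffice. Denote the labels by $\chi_i$ and the attached variables by $y_i^1$. For each $i$, draw $\zeta_i$ from the conditional law of $\zeta$ given $h\zeta+e=y_i^1$, and put $z_i=\chi_i\zeta_i$. Then
\[
y^1=hz+\epsilon^1,
\]
where $\epsilon^1$ has i.i.d.\ $F_1$ entries and is independent of $z$. The $z_i$ are i.i.d., equal to zero with probability $1-\delta$ and otherwise uniform on $[1/2,1]$.

Arrange the normal entries from Step 1 in the chosen $2n\times N_2$ positions, with fresh standard normals in blank rows and columns. Multiply row $i$ by $\zeta_i$, and add fresh $N(0,1-\zeta_i^2)$ noise to its entries. Finally, add $Y$ and divide by $\sqrt2$. The result is
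\[
Z=G+(\mu z+g/\sqrt n)\one_S^T.
\]
Given $S$, the variables $G,g,z,\epsilon^1$ are independent, and $G$ has i.i.d.\ standard normal entries. The reduction knows $Z$, $g$ and $y^1$.

\medskip\noindent\emph{Step 4: the regression problem.}
Define $\epsilon^0=\vartheta(\sqrt n\,g-G\one_S)$. Direct calculation gives
\begin{equation}\label{eq.id}
\vartheta Z\one_S=hz+\nu g-\epsilon^0.
\end{equation}
Given $S$, the vector $\epsilon^0$ is $N(0,\sigma_0^2I)$. It is jointly normal with $G+g\one_S^T/\sqrt n$ and uncorrelated with every entry of that matrix. It is therefore independent of $(Z,z,\epsilon^1)$.

Use subscripts $+$ and $-$ for the first and last $n$ rows. Draw an $n\times n$ standard normal matrix $\Gamma$. With high probability $\|\Gamma\|_{\rm op}\le3\sqrt n$, and we abandon the run otherwise. Draw $\epsilon^2\sim N\{0,\sigma_0^2(9I-\Gamma\Gamma^T/n)\}$, and set
\[
X=\big[\,Z_++\Gamma Z_-/\sqrt n,\ \ \Gamma\,\big],\qquad
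y=y_+^1+\nu g_++\nu\Gamma g_-/\sqrt n+\epsilon^2.
\]
The hidden coefficient vector is $\beta^*=(\vartheta\one_S,\,-hz_-/\sqrt n)$. By \eqref{eq.id},
\begin{align}
X\beta^*&=hz_++(\nu g-\epsilon^0)_++\Gamma(\nu g-\epsilon^0)_-/\sqrt n,\label{eq.fit}\\
y-X\beta^*&=\epsilon_+^1+\epsilon_+^0+\Gamma\epsilon_-^0/\sqrt n+\epsilon^2.\notag
\end{align}
Given $(Z,z,S,\Gamma)$, the last three terms in the second line sum to $N(0,10\sigma_0^2I)$, independently of $\epsilon^1$. Thus, up to total variation $o(1)$, the errors are i.i.d.\ Student's $t$ and independent of $(X,\beta^*)$.

\medskip\noindent\emph{Step 5: the design assumptions.}
With high probability, $\|z_+\|_0$ and $\|z_-\|_0$ are both $(1+o(1))m$, $\|g_-\|_2^2\le2n$, and
\[
\|G_-v\|_2^2/n\le C\|v\|_2^2+C(\ln n/n)\|v\|_1^2\quad\text{for all }v.
\]
For the last bound, a union bound shows that all submatrices of $G_-$ with $\lfloor n/\ln N_2\rfloor$ columns have norm at most $C\sqrt n$. We then split $v$ into blocks of that size, in decreasing order of magnitude.

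Put $U=Z_-/\sqrt n$ and $\lambda=\mu^2\E z_i^2+1/n$. Since $\E z_i^2\ge\delta/4$, these bounds give
\begin{equation}\label{eq.U}
\|Uv\|_2^2\le C\big\{\|v\|_2^2+\lambda(\one_S^Tv)^2+(\ln n/n)\|v\|_1^2\big\}.
\end{equation}
Condition on $S$ and on the last $n$ rows of $(G,g,z)$. The rows of $X$ are then i.i.d. Their coordinates are uniformly sub-Gaussian, because \eqref{eq.U} bounds the column norms of $U$. For $\Delta=(\Delta_1,\Delta_2)$,
\[
\E(x_i^T\Delta)^2=\|\Delta_1\|_2^2+\lambda(\one_S^T\Delta_1)^2+\|U\Delta_1+\Delta_2\|_2^2.
\]
Combine this with \eqref{eq.U} and $\|\Delta_2\|_2^2\le2\|U\Delta_1+\Delta_2\|_2^2+2\|U\Delta_1\|_2^2$. We obtain
\[
\|\Delta\|_2^2\le C\E(x_i^T\Delta)^2+C(\ln n/n)\|\Delta\|_1^2.
\]
Hence Lemma \ref{lem.flat} applies with an absolute constant $c$. Moreover, $\|\beta^*\|_0\le3s_0\le s/L$ and $\|\beta^*\|_1\le CB/\ln^4n$. The transformed pair $(X',\beta^{*\prime})$ therefore belongs to $\M(B)$ with high probability, provided that $\kappa_*\le c/40$.

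\medskip\noindent\emph{Step 6: the test.}
Run the estimator on $(X',y)$, stopping it at its time bound. With probability at least $2/3-o(1)$, its loss is at most $B^{2-a/2}n^{-1/2-2\gamma}=o(h^2m/n)$.

For the $\ell_2$ loss, map the estimate back and threshold the absolute values of its last $n$ coordinates at $h/(4\sqrt n)$. This recovers the support of $z_-$ with $o(m)$ mistakes. For the prediction loss, \eqref{eq.fit} gives $\|X\beta^*-hz_+\|_\infty\le C\nu\sqrt{\ln n}\le1$ with high probability. Thresholding the fitted values at $h/4$ then recovers the support of $z_+$ with $o(m)$ mistakes.

Let $\hat T$ be the set of rows of the original binary matrix that were assigned to the selected positions. Declare a planted submatrix if, for some guess of $s_1$, we have $|\hat T|\ge m/2$ and at least $s_0/2$ columns contain $90\%$ or more ones on $\hat T$.

Under the alternative, the columns assigned to $S$ have this property whenever the recovery succeeds. Under the null, let $j=\lceil s_0/2\rceil$. The probability that any submatrix of the required kind exists is at most
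\[
\sum_{i\ge m/2}N_1^iN_2^je^{-0.32ij}=o(1),
\]
because $m,s_0\ge n^c$. The test runs in polynomial time, and its error probabilities sum to at most $1/3+o(1)$. This contradicts Conjecture \ref{conj}.\qed

\section{Proof of Theorem \ref{thm.ld}}

Most rows of our design have a negative spike, as in Kelner et al.\ (2024) and Buhai et al.\ (2024). We add a few rows that restore RE and hide them among the outliers. The Hermite expansion follows the treatment of single-index models by Damian et al.\ (2024).

Let
\[
s_0=\lfloor s/L\rfloor,\qquad d_0=\lceil n^{5/2}\rceil,\qquad\delta=ps_0/n,\qquad r=h\sqrt\delta/4.
\]
For large $n$ we have $s_0\ge s/(2\ln^2n)$, and hence $D\le s_0\delta/16$.

Under $\mathbb P$, draw $v\in\R^{d_0}$ uniformly among the vectors with $s_0$ nonzero entries, each equal to $\pm s_0^{-1/2}$. Given $v$, generate $2n$ independent pairs as follows. Draw independently $g\sim N(0,I_{d_0})$, $\zeta\sim N(0,1)$, $\chi\sim\mathrm{Bernoulli}(\delta)$ and an error $\epsilon$. Set
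\[
z=\begin{cases}\zeta/\sqrt n,&\chi=0,\\ \zeta/\sqrt\delta,&\chi=1,\end{cases}
\qquad x=g-vv^Tg+zv,\qquad y=rz+\epsilon.
\]
Thus $y=x^T(rv)+\epsilon$. Under $\mathbb Q$, the responses have the same law, and the covariates are standard normal and independent of them.

\medskip\noindent\emph{Proof of (b).}
Given $v$, we have $\E xx^T\succeq I$. Given also $\chi$, each coordinate of $x$ is centered normal with variance at most $1+1/(s_0\delta)\le2$. So Lemma \ref{lem.flat} applies to the first $n$ pairs with an absolute constant.

The estimator's $\ell_2$ error is at most $h\sqrt{ps/n}/(20\ln n)\le3r/10$. We therefore obtain $\hat v$ with $\|\hat v-v\|_2\le0.1$, with probability at least $2/3-o(1)$. Accept if $\|\hat v\|_2\ge0.9$ and at least two thirds of the other $n$ rows satisfy $|x_i^T\hat v|\le1/2$.

Under $\mathbb Q$, if $\|\hat v\|_2\ge0.9$, each row does so with probability below $0.45$. Under $\mathbb P$, if $\hat v$ is accurate, a row with $\chi=0$ has $\mathrm{Var}(x_i^T\hat v)\le0.01+o(1)$. Since $\delta\to0$, each row then does so with probability above $0.9$. Hoeffding's inequality proves (b).

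\medskip\noindent\emph{Proof of (a).}
Let $H_j$ be the orthonormal Hermite polynomials, and define
\[
K(\rho)=\sum_{j\ge0}\rho^j\,\E\big[\E\{H_j(z)\mid y\}^2\big].
\]
For a multi-index $k$ with $|k|=j$, the product Hermite polynomial satisfies
\[
\E\{H_k(x)\mid y,v\}=\sqrt{j!/k!}\;v^k\,\E\{H_j(z)\mid y\}.
\]
Note that $v$ is independent of the responses and that $\sum_{|k|=j}(j!/k!)v^kv'^k=(v^Tv')^j$. Expand $f$ in Hermite polynomials of all the covariates. The constant term has the same mean under both laws. Applying the Cauchy--Schwarz inequality to the other terms gives
\begin{equation}\label{eq.adv}
|\E_{\mathbb P}f-\E_{\mathbb Q}f|^2\le\big\{\E\,\Pi(v^Tv')-1\big\}\,\mathrm{Var}_{\mathbb Q}f.
\end{equation}
Here $v'$ is an independent copy of $v$, and $\Pi$ is the part of the power series $K^{2n}$ of degree at most $D$.

We claim that
\begin{equation}\label{eq.K}
K(\rho)\le1+2\rho/n+16\rho^2+C\delta\rho/p\qquad\text{for }0\le\rho\le\delta/16.
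\end{equation}
Split $\E\{H_j(z)\mid y\}$ according to the value of $\chi$, and let $w(y)=P(\chi=1\mid y)$. Use Jensen's inequality for the part with $\chi=0$, and the conditional Cauchy--Schwarz inequality for the part with $\chi=1$. This gives
\begin{equation}\label{eq.split}
K(\rho)-1\le2\E\{M_\rho(\zeta/\sqrt n)-1\}+2\delta\,\E\big[w(y)\{M_\rho(z)-1\}\mid\chi=1\big],
\end{equation}
where, by Mehler's formula,
\[
M_\rho(z)=\sum_{j\ge0}\rho^jH_j(z)^2=(1-\rho^2)^{-1/2}\exp\{\rho z^2/(1+\rho)\}.
\]

In the first expectation of \eqref{eq.split}, the term $j=1$ equals $\rho/n$. The terms $j\ge2$ sum to at most $4\rho^2\E M_{1/2}(\zeta)=8\rho^2$, since $M_{1/2}$ increases with $|z|$.

For the second expectation, note that $M_\rho(\zeta/\sqrt\delta)\le\exp\{(\rho/\delta)(1+\zeta^2)\}$. Since $\rho/\delta\le1/16$,
\begin{equation}\label{eq.M}
\E\big[\{M_\rho(z)-1\}^2\mid\chi=1\big]\le C(\rho/\delta)^2.
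\end{equation}
Let $f_0$ and $f_1$ be the densities of $y$ given $\chi=0$ and $\chi=1$. They are normal mixtures with variances $\varsigma^2+r^2/n$ and $\varsigma^2+h^2/16$, respectively. Since $w\le2\delta f_1/f_0$, we have $\E(w^2\mid\chi=1)\le4\delta^2\int f_1^3/f_0^2$.

Write $\varphi_A$ for the $N(0,A)$ density. Then $\int\varphi_A^3/\varphi_{A'}^2\le C$ whenever $1/65\le A/A'\le17/16$. The function $(t,t')\mapsto t^3/t'^2$ is convex and homogeneous of degree one, so this bound passes to mixtures. We split $f_1$ into two parts.
\begin{itemize}
\item The part with $\varsigma\ge h$ is compared with the components of $f_0$ that have the same $\varsigma$. It contributes at most $C$.
\item The part with $\varsigma<h$ is compared with the components of $f_0$ that have $h\le\varsigma\le2h$. These have total mass $p$, so it contributes at most $C/p^2$.
\end{itemize}
Hence $\E(w^2\mid\chi=1)\le C\delta^2/p^2$. Together with \eqref{eq.M} and the Cauchy--Schwarz inequality, this proves \eqref{eq.K}.

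Let $l$ be the number of coordinates shared by the supports of $v$ and $v'$, so that $|v^Tv'|\le l/s_0$. Since $D\le s_0\delta/16\le s_0^2/n$, the bound \eqref{eq.K} gives $K(l/s_0)^{2n}\le e^{Cl}$ for $l\le D$. The polynomial $\Pi$ has nonnegative coefficients. Thus, for $l>D$,
\[
\Pi(l/s_0)\le(l/D)^D\,\Pi(D/s_0)\le e^le^{CD}.
\]
In both cases $\Pi(v^Tv')\le e^{C'l}$. Comparing the hypergeometric variable $l$ with a binomial variable, we obtain
\[
\E\,\Pi(v^Tv')\le\big(1+e^{C'}s_0/d_0\big)^{s_0}\le1+Cn^{-1/2}.
\]
Substituting in \eqref{eq.adv} proves (a).\qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95.
\item Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.}, 39.
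\item Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
\item Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}.
\item Buhai, R.-D., Hsieh, J.-T., Jain, A., and Kothari, P. K. (2025). The quasi-polynomial low-degree conjecture is false. \emph{FOCS}.
\item Chen, H. and d'Orsi, T. (2022). On the well-spread property and its relation to linear regression. arXiv:2206.08092.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
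\item Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. \emph{COLT}.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.}, 24.
\item d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D., and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. \emph{NeurIPS}.
\item Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}.
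\item Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43.
\item Qin, Y., Li, S., Li, Y., and Yu, Y. (2017). Penalized maximum tangent likelihood estimation and robust variable selection. arXiv:1708.05439.
\item Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61.
\item Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. \emph{NeurIPS}.
\item Sun, Q., Zhou, W.-X., and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.}, 115. arXiv:1706.06991.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81.
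\item Wang, L. (2013). The $L_1$ penalized LAD estimator for high dimensional linear regression. \emph{J. Multivariate Anal.}, 120.
\item Zadik, I., Song, M. J., Wein, A. S., and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}.
\item Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.
\end{list}
\end{document}
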